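# A Stable Markov Lemma for Source Coding with Side Information of Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a stability lemma for Markov chains built on a finite-alphabet stationary source. Suppose that the encoder also observes the conditional tail σ-field of the side information. Then a Markov condition that fails by $o(n)$ nats can be made exact, at arbitrarily small cost in rates and distortions. No concentration of measure is assumed.

We apply the lemma to finite-alphabet stationary ergodic sources with bounded per-letter distortions and one lossy encoder, the other sources being given to the decoders or described losslessly. For every such source, feedback of zero rate is worth exactly as much as the conditional tail. Outside the resulting multi-letter region, the probability of success decays exponentially, apart from a code-independent set of vanishing probability. In particular, the strong converse holds whenever the conditional tail is trivial. With one decoder, triviality is also necessary if zero-rate feedback is to be useless for all distortion measures on all sliding-window versions of the source with an independent bit stream added.

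## I. Introduction

In source coding with side information, an encoder describes a source $V$ to a decoder that knows a correlated source $U$, or receives a separate description of it. The problems of Wyner and Ziv [1], Wyner, Ahlswede and Körner [2], [3], Berger and Yeung [4], and Heegard and Berger [5] are of this kind. Formulas for general sources were developed by Miyake and Kanaya [6], Iwata and Muramatsu [7], and Yang and Qiu [8]. They rest on a covering lemma for an exact Markov chain $U-V-W$, where $W$ is the description.

Two basic and closely related questions [9] lead to chains that are not exact. Can codes outside the rate-distortion region succeed with non-vanishing probability? Can the region grow if the encoder receives $o(n)$ bits about $U$?

For memoryless sources, these questions have been treated by the blowing-up lemma [10], a variational method [11] and a change of measure [12]. The exact Wyner–Ziv strong converse exponent is also known [13]. For an ergodic source without side information, the strong converse is due to Kieffer [14]. When side information and memory are both present, the existing methods meet obstacles. Single-letterization uses independence of the letters. The blowing-up method uses concentration of measure, and even the almost blowing-up property holds only for Bernoulli processes [15]. There are processes with trivial tail that are not Bernoulli [16].

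This paper shows that neither independence nor concentration is needed. For finite-alphabet stationary ergodic sources, the strong converse holds and zero-rate feedback is useless as soon as

$$\lim_{g\to\infty} I\big(U_1,\dots,U_m\,;\,(U_t)_{t\le -g}\,\big|\,V\big)=0\quad\text{for every } m, \tag{1}$$

where the conditioning is on the whole process $V$. No speed of convergence and no uniformity in $m$ is required. When (1) fails, we determine exactly what zero-rate feedback gains.

The main tool is the stable Markov lemma of Section II. Section III applies it to systems with bounded per-letter distortions in which only one source is encoded lossily. These include the four problems above.

## II. Markov Lemma

For comparison, we first recall the covering lemma of Yang and Qiu. In it, $\overline I$ is the spectral sup-mutual information rate.

**Lemma 1** (Lemma 2 in [8]). *Let $U_n-V_n-W_n$ be Markov chains on finite sets. Let $\Pr\{(U_n,W_n)\in A_n\}\to1$, and let $d_n\ge 0$ be uniformly bounded functions. For every $\gamma>0$ there are random maps $F_n$, with at most $\lceil e^{n(\overline I(\boldsymbol V;\boldsymbol W)+\gamma)}\rceil$ values each, such that $\Pr\{(U_n,F_n(V_n))\in A_n\}\to 1$ and*
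$$\limsup_{n\to\infty}\ \mathbb E\big[d_n(U_n,F_n(V_n))-d_n(U_n,W_n)\big]\le0 .$$

Our aim is to restore the Markov hypothesis when it fails by $o(n)$ nats. The approximate and the exact chain may then be almost mutually singular, so no continuity argument in total variation applies to them.

All alphabets are finite, logarithms are natural, and $h_2$ is the binary entropy function. Let $(U_t,V_t)_{t\in\mathbb Z}$ be a stationary process with shift $T$. For a finite set $B\subset\mathbb Z$, write $U_B=(U_t)_{t\in B}$, and let $\partial B$ be the number of maximal intervals of $B$. Write $U^n=U_{[1,n]}$. We identify σ-fields that agree up to null sets. Define the shift-invariant σ-fields

$$\mathcal G=\sigma(V_t:t\in\mathbb Z),\qquad \Pi=\bigcap_{g\ge1}\sigma(\mathcal G,\,U_{\le -g}).$$

We call $\Pi$ the *conditional tail*; in ergodic theory it is the relative Pinsker σ-field. It is *trivial* if $\Pi=\mathcal G$. By reverse martingale convergence, the limit in (1) is $I(U^m;\Pi|\mathcal G)$. Hence (1) is equivalent to triviality.

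Let $\mathcal F\supseteq\mathcal G$ be a shift-invariant σ-field. We call $U$ *regular* with respect to $\mathcal F$ if

$$I(U^n;\mathcal F|V^n)=o(n), \tag{2}$$

$$\lim_{g\to\infty}I(U^m;U_{\le-g}|\mathcal F)=0\quad\text{for every }m. \tag{3}$$

**Lemma 2.**

*(a) $U$ is regular with respect to $\Pi$.*

*(b) If $U$ is regular with respect to $\mathcal F$, then so is the output of any memoryless channel with input $(U_t,V_t)$.*

*(c) If $U$ is regular with respect to $\mathcal F$, there is $h\ge0$ with the following property. For every $\varepsilon>0$ there is $c$ such that, for all finite $B$,*

$$h|B|\le H(U_B|\mathcal F)\le H(U_B|V_B)\le(h+\varepsilon)|B|+c\,\partial B. \tag{4}$$

*Proof.* Put $h=H(U_0|\mathcal G,U_{<0})$ and $h_{\mathcal F}=H(U_0|\mathcal F,U_{<0})$. The chain rule gives $H(U_B|\mathcal F)\ge h_{\mathcal F}|B|$ and $H(U_B|V_B)\ge h|B|$.

Choose $j$ with $H(U_0|U_{[-j,-1]},V_{[-j,j]})\le h+\varepsilon$. All but $2j\,\partial B$ points $t\in B$ satisfy $[t-j,t+j]\subset B$, which gives the last inequality of (4). Thus $H(U^n|V^n)/n\to h$. Also $H(U^n|\mathcal F)/n\to h_{\mathcal F}$ by stationarity. So (2) is equivalent to $h=h_{\mathcal F}$, and (c) follows.

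For $\mathcal F=\Pi$ we have $\sigma(\Pi,U_{<0})=\sigma(\mathcal G,U_{<0})$, which gives (2). Moreover $H(U^m|\Pi,U_{\le-g})=H(U^m|\mathcal G,U_{\le -g})\to H(U^m|\Pi)$, which is (3). Part (b) follows from the data processing inequality. ∎

A *copy of $U$ over $\mathcal F$* is a process $U'$ such that $U$ and $U'$ are independent and identically distributed given $\mathcal F$. We now state the main lemma. The index $n$ may run through any infinite set of integers.

**Lemma 3** (Stable Markov lemma). *Let $U$ be regular with respect to $\mathcal F$, and let $U'$ be a copy of $U$ over $\mathcal F$. Let $W_n$ be finite-valued random variables, with arbitrary alphabets, such that*

$$I(W_n;U^n,U'^n|\mathcal F)=o(n). \tag{5}$$

*Then*

$$H(U'^n|W_n)=H(U^n|W_n)+o(n).$$

In the application, $U'$ is drawn independently of $(U,W_n)$ given $\mathcal F$. Then $U'-\mathcal F-W_n$ is an exact Markov chain, and (5) says only that $I(W_n;U^n|\mathcal F)=o(n)$.

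*Proof.* Write $\hat U=(U,U')$ and

$$\Gamma(B,W)=H(U'_B|W)-H(U_B|W).$$

A sequence of pairs $(B,W)$ is called *admissible* if, with $n=|B|$,

$$\partial B=o(n),\qquad I(W;\hat U_B|\mathcal F)=o(n).$$

We suppress the index of the sequence.

Let $\mathcal L$ be the set of limit points of $\big(\Gamma(B,W)/n,\ H(U_B|W)/n\big)$ over all admissible sequences. It is nonempty and bounded, and it is closed by a diagonal argument. Choose $(\Delta,e)\in\mathcal L$ with $\Delta$ maximal and, subject to this, with $e$ minimal. By the symmetry between $U$ and $U'$, it suffices to prove that $\Delta\le0$. Fix an admissible sequence that converges to $(\Delta,e)$, and fix $\alpha\in(0,1)$.

*Step 1: subsets.* We claim that if $P\subset B$, $\partial P=o(n)$ and $|P|/n\to\alpha$, then

$$H(U_P|W)\le \alpha e n+o(n). \tag{6}$$

Put $A=B\setminus P$, so that $\partial A=o(n)$. By (4),

$$I(\hat U_A;\hat U_P|\mathcal F)=2\big[H(U_A|\mathcal F)+H(U_P|\mathcal F)-H(U_B|\mathcal F)\big]=o(n).$$

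Hence

$$I(W,\hat U_P;\hat U_A|\mathcal F)\le I(\hat U_A;\hat U_P|\mathcal F)+I(W;\hat U_B|\mathcal F)=o(n),$$

and the same holds with $A$ and $P$ exchanged. So $(A,(W,U_P))$ and $(P,(W,U'_A))$ are admissible. Adding and subtracting $H(U'_A,U_P|W)$ gives

$$\Gamma(B,W)=\Gamma\big(A,(W,U_P)\big)+\Gamma\big(P,(W,U'_A)\big).$$

By the maximality of $\Delta$, the two terms are at most $\Delta|A|+o(n)$ and $\Delta|P|+o(n)$. Their sum is $\Delta n+o(n)$, so both bounds are attained up to $o(n)$. The minimality of $e$ now gives $H(U_A|W,U_P)\ge e|A|-o(n)$. Subtracting this from $H(U_B|W)=en+o(n)$ proves (6).

*Step 2: single blocks.* Let $\mathcal C_m$ be the family of blocks $\{im+1,\dots,im+m\}$ contained in $B$. They cover all but at most $2m\,\partial B$ points of $B$.

Fix $m$ and $g$, and divide the blocks into $g$ classes according to $i \bmod g$. For a block $C$, let $L$ be the union of the earlier blocks of its class. Then

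$$I(W;U_C|\mathcal F)\le I(U_L;U_C|\mathcal F)+I(W;U_C|U_L,\mathcal F).$$

Summing, and using the chain rule within each class, we obtain

$$\sum_{C\in\mathcal C_m}I(W;U_C|\mathcal F)\le n\,I(U^m;U_{\le-(g-1)m}|\mathcal F)+g\,I(W;U_B|\mathcal F).$$

Since $g$ is arbitrary, (3) shows that the left side is $o(n)$. The same holds for $U'$.

Let $G$ be any finite-valued $\mathcal F$-measurable variable. Consider the law in which the block is drawn from its conditional distribution given $\mathcal F$, independently of $W$. By Pinsker's inequality, the laws of $(U_C,W,G)$ and $(U'_C,W,G)$ are within total variation $\sqrt{I(W;U_C|\mathcal F)/2}$ and $\sqrt{I(W;U'_C|\mathcal F)/2}$, respectively, of this common law.

At total variation distance at most $\epsilon\le1$, the conditional entropy of a variable with $q$ values changes by at most $2\epsilon\ln q+(1+\epsilon)h_2(\epsilon/(1+\epsilon))$, whatever the conditioning alphabet [17, Lemma 2]. Therefore, for each fixed $m$,

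$$\sum_{C\in\mathcal C_m}\ \sup_G\ \big|H(U_C|W,G)-H(U'_C|W,G)\big|=o(n). \tag{7}$$

From now on, let $m\to\infty$ along the sequence, so slowly that (7) and $m\,\partial B=o(n)$ still hold.

*Step 3: replacing samples of $U$ by samples of $V$.* Let $P$ be any union of blocks of $\mathcal C_m$. For a block $C\subset P$, let $U_<$ and $V_<$ denote the letters in the earlier blocks of $P$. Uniformly in $P$,

$$\begin{aligned}
\sum_{C\subset P}I(U_C,V_C;U_<|W,V_<)
&\overset{(a)}=\sum_{C\subset P}H(U_C|W,V_<,V_C)-H(U_P|W,V_P)\\
&\overset{(b)}\le\sum_{C\subset P}H(U_C|V_C)-H(U_P|\mathcal F)+I(W;U_B|\mathcal F)\\
&\overset{(c)}\le o(n).
\end{aligned}$$

Here (a) is the chain rule, (b) holds because $V_P$ is $\mathcal F$-measurable, and (c) follows from (4) and $m\to\infty$. Consequently,

$$H(U_P|W)\ge\sum_{C\subset P}H(U_C|W,U_<,V_<)\ge\sum_{C\subset P}H(U_C|W,V_{P\setminus C})-o(n). \tag{8}$$

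*Step 4: a random sample.* Put each block of $\mathcal C_m$ into $P$ independently with probability $\alpha$. Entropies are computed for fixed $P$, and $\mathbb E$ averages over $P$.

We have $\partial P\le n/m=o(n)$, and $|P|/n\to\alpha$ in probability. Applying (6) to the worst typical value of $P$ gives $\mathbb E\,H(U_P|W)\le\alpha en+o(n)$. The event $\{C\subset P\}$ is independent of $P\setminus C$. So averaging (8) and dividing by $\alpha$ gives

$$\sum_{C\in\mathcal C_m}\mathbb E\,H(U_C|W,V_{P\setminus C})\le en+o(n).$$

By (7), the same bound holds for $U'$. Hence

$$H(U'_B|W)\le \mathbb E\,H(V_P)+\sum_{C\in\mathcal C_m}\mathbb E\,H(U'_C|W,V_{P\setminus C})+o(n)\le(\alpha\ln|\mathcal V|+e)\,n+o(n).$$

Thus $\Delta\le\alpha\ln|\mathcal V|$. Letting $\alpha\to0$ completes the proof. ∎

**Remark 1.** The splitting of $\Gamma$ is a two-block form of the telescoping identity in [18]. Passing extremality from an optimizer to its parts is familiar from [19], and revealing a sparse random sample is the pinning idea of [20]. The new point is that the second extremal choice, that of $e$, forces the blocks of $U$ to be nearly independent given $W$ and the sample. A property of single blocks, namely (3), then controls the entropy of the whole sequence.

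Lemma 3 also controls distortions, although a decoder may use all of $U^n$ to reproduce each letter. For $d:\mathcal V\times\mathcal U\times\mathcal Y\to[0,\infty)$, define

$$\mathsf D_n(W,U)=\min_{\psi}\frac1n\sum_{t=1}^n\mathbb E\,d\big(V_t,U_t,\psi_t(W,U^n)\big).$$

**Proposition 1.** *Assume the hypotheses of Lemma 3, and fix $a\in(0,1)$. Draw $\alpha$ uniformly from $(0,a)$, and put each $t\in[1,n]$ into $P$ with probability $\alpha$, independently of everything else. Then*

$$\mathsf D_n\big((W_n,P,V_P),U'\big)\le \mathsf D_n(W_n,U)+o(1).$$

*Proof.* Let $\rho_t$ be the conditional distribution of $(V_t,U_t)$ given $W_n$, $U^n$, $P\setminus\{t\}$ and $V_{P\setminus\{t\}}$. For a continuous function $F$ on the probability simplex and a fixed $\alpha$, put

$$\Lambda_n(\alpha)=\frac1n\sum_{t=1}^n\mathbb E\,F(\rho_t).$$

Define $\Lambda'_n$ in the same way from $U'$. We claim that, for every such $F$,

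$$\int_0^a\big(\Lambda_n(\alpha)-\Lambda_n'(\alpha)\big)\,d\alpha\to0. \tag{9}$$

The proposition follows by taking $F(\rho)=\min_y\sum_{v,u}\rho(v,u)d(v,u,y)$. Indeed, then $\Lambda_n(\alpha)\le\mathsf D_n(W_n,U)$, while the average of $\Lambda'_n$ over $\alpha$ is attained by a decoder that knows $(W_n,P,V_P,U'^n)$.

First let $F(\rho)=h_2(\langle q,\rho\rangle)$, where $q:\mathcal V\times\mathcal U\to[0,1]$. Let $S_t$ be a bit that equals $1$ with probability $q(V_t,U_t)$, generated with fresh randomness. Then $\mathbb E F(\rho_t)$ is the conditional entropy of $S_t$ given the variables that define $\rho_t$.

Fix $\beta\in(0,1-a)$. Independently for each $t$, put $t$ into $P$ with probability $\alpha$, into a set $J$ with probability $\beta$, and otherwise into neither. Both $(U^n,P,J,V_P)$ and $(U^n,P,J,V_P,S_J)$ are outputs of memoryless channels with input $(U_t,V_t)$.

Form the primed versions with independent channel randomness. By Lemma 2(b), Lemma 3 applies to both outputs. Subtracting the two conclusions shows that

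$$M_n=H(S_J|W_n,U^n,P,J,V_P)$$

differs from its primed version by $o(n)$.

Expand $M_n$ by the chain rule. Dropping the earlier bits from the conditioning gives an upper bound. Replacing them by $V_{J\setminus\{t\}}$ gives a lower bound. Thus

$$\beta\Lambda_n(\alpha+\beta)\le M_n/n\le\beta\Lambda_n(\alpha),$$

and likewise for the primed quantities. Hence $\Lambda_n'(\alpha+\beta)\le\Lambda_n(\alpha)+o(1)$, and the same holds with the roles exchanged. All these functions take values in $[0,\ln2]$. By dominated convergence, the integral in (9) is at most $\beta\ln2+o(1)$ in absolute value. Since $\beta$ is arbitrary, (9) holds for this $F$.

The functions $F$ satisfying (9) form a uniformly closed linear space. It contains $h_2(\frac13+s\langle z,\rho\rangle)$ for every vector $z$ and all small $s$. No derivative of $h_2$ vanishes at $\frac13$, so differentiating at $s=0$ shows that the space contains every power $\langle z,\rho\rangle^k$. It therefore contains all polynomials, and hence all continuous functions. ∎

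Recovering posterior distributions from small changes of entropy is in the spirit of the generalized area theorem [21].

## III. Multiterminal Source Coding

Let $(X_0,X_1,\dots,X_K)$ be a stationary ergodic source with finite alphabets. Put $V=X_0$ and $U=(X_1,\dots,X_K)$, and let $\mathcal G$ and $\Pi$ be as in Section II.

For $0\le k\le K$, terminal $k$ maps $X_k^n$ to one of $\lceil e^{nR_k}\rceil$ messages. For $1\le k\le K$, decoder $k$ receives the messages of terminals $0$ and $k$, and outputs $\hat X_k^n$ and $Y_k^n$. It has a distortion measure $d_k:\mathcal X_0\times\mathcal X_k\times\mathcal Y_k\to[0,D_{\max}]$. The code *succeeds* if, for every $k\ge1$,

$$\hat X_k^n=X_k^n\quad\text{and}\quad\frac1n\sum_{t=1}^nd_k(X_{0,t},X_{k,t},Y_{k,t})\le D_k .$$

We call this an $(n,r)$ code, where $r=(R_0,\dots,R_K,D_1,\dots,D_K)\ge0$. We write $r+\gamma$ for the vector with $\gamma$ added to every coordinate.

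For $K=1$ this is the Berger–Yeung problem. It becomes the Wyner–Ahlswede–Körner problem when $d_1=0$, and the Wyner–Ziv problem when $R_1\ge\ln|\mathcal X_1|$. For $K\ge2$ and large $R_1,\dots,R_K$, it is the Heegard–Berger problem with arbitrary side informations.

A code has *feedback of rate $\gamma$* if, before encoding, terminal $0$ receives from each terminal $k$ a function of $X_k^n$ with at most $e^{n\gamma}$ values. We consider three regions. In each, the condition must hold for every $\gamma>0$.

- $r\in\mathcal R$ if there are $(n,r+\gamma)$ codes whose success probability tends to $1$.
- $r\in\mathcal R_+$ if there are $(n,r+\gamma)$ codes whose success probability does not tend to $0$.
- $r\in\mathcal R_{\rm fb}$ if there are $(n,r+\gamma)$ codes with feedback of rate $\gamma$ whose success probability tends to $1$.

The strong converse is the statement $\mathcal R_+=\mathcal R$.

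For a σ-field $\mathcal F$, let $\mathcal S(\mathcal F)$ be the closed convex hull of all $r$ for which some $n$ and some finite-valued $\mathcal F$-measurable $W$ satisfy

$$nR_0\ge H(W),\qquad nR_k\ge H(X_k^n|W),\qquad D_k\ge\mathsf D_n(W,X_k)\qquad(1\le k\le K). \tag{10}$$

Here $\mathsf D_n(W,X_k)$ is computed with $d_k$. This is the multi-letter region, under average distortion criteria, of an encoder that observes $\mathcal F$.

**Theorem 1.** *For every finite-alphabet stationary ergodic source, the following hold.*

*(a) $\mathcal R=\mathcal S(\mathcal G)$ and $\mathcal R_{\rm fb}=\mathcal S(\Pi)$.*

*(b) $r\notin\mathcal S(\Pi)$ if and only if there are $\gamma>0$ and sets $G_n$ of source words, with $\Pr(G_n)\to1$, such that every $(n,r+\gamma)$ code satisfies*

$$\Pr\big(\{\text{success}\}\cap G_n\big)\le e^{-n\gamma}.$$

**Remark 2.** The identity $\mathcal R=\mathcal S(\mathcal G)$ is the usual multi-letter coding theorem and is included for comparison. The sets $G_n$ cannot be omitted in general, because an ergodic source may produce a constant word with probability $e^{-o(n)}$.

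*Proof.* We first prove the direct part, then the converse, and finally (b).

*Step 1: learning $\Pi$ from feedback.* Let $r$ satisfy (10) with block length $\ell$ and a $\Pi$-measurable $W$. Put $Z_t=W\circ T^t$ and $Z^n=(Z_0,\dots,Z_{n-1})$. Fix $\eta>0$. We show that, with feedback of rate $\eta$, terminal $0$ can compute a sequence $\hat Z^n$ that differs from $Z^n$ in at most $\eta n$ places, with probability tending to $1$.

Choose a function $\tilde W$ of a finite window of the source with $\Pr\{\tilde W\ne W\}<\eta/4$, and put $\tilde Z_t=\tilde W\circ T^t$. We ignore the boundedly many times whose windows leave $[1,n]$. By the ergodic theorem, $\tilde Z^n$ and $Z^n$ differ in at most $\eta n/4$ places with probability tending to $1$. If $W$ is $\mathcal G$-measurable, then $\tilde W$ can be chosen to depend on $V$ alone, and $\hat Z=\tilde Z$ needs no feedback.

In general, Fano's inequality applied to such approximations gives $H(Z^n|U^n,V^n)=o(n)$. By (2),

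$$H(Z^n|V^n)\le I(\Pi;U^n|V^n)+o(n)=o(n).$$

So $V^n$ determines a list of $e^{o(n)}$ sequences that contains $Z^n$ with probability tending to $1$.

Choose $\lfloor\beta n\rfloor$ independent uniform times, and let the other terminals feed back their windows at these times. For small $\beta>0$ the rate is below $\eta$. Terminal $0$ learns $\tilde Z_t$ at the sampled times, and chooses the member of its list that agrees with these values most often.

By Hoeffding's inequality and a union bound, with probability tending to $1$ the sample estimates the relative Hamming distance from $\tilde Z^n$ within $\eta/4$, simultaneously for all members. The chosen member is then within $\eta n$ places of $Z^n$. The sampled times can be fixed by averaging.

*Step 2: coding.* Let $Q(w)$ and $Q_k(x^\ell|w)$ be strictly positive approximations of the distributions of $W$ and of $X_k^\ell$ given $W$. Assign to a block with description $w$ the bounded cost vector with the following entries: $-\ln Q(w)$, the numbers $-\ln Q_k(X_k^\ell|w)$, and the total distortions of the decoders in (10). We may assume that its mean, for $w=W$, is at most $\ell(r+\gamma/4)$.

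Divide $[1,n]$ into $\ell$ nearly equal segments. Fill the $i$th segment with consecutive blocks $[t+1,t+\ell]$, where $t\equiv i \pmod\ell$. The $O(\ell^2)$ remaining letters are sent uncoded.

Apply the ergodic theorem for $T^\ell$ in each segment. The sum of the $\ell$ limits is $T$-invariant, and hence constant. So the total cost with descriptions $Z_t$ is at most $n(r+\gamma/4)+o(n)$ almost surely. For small $\eta$, the total cost with descriptions $\hat Z_t$ is at most $n(r+\gamma/2)$ with probability tending to $1$.

At most $e^{n(R_0+\gamma/2)}$ sequences of descriptions have such a cost, and terminal $0$ sends the index of its sequence. Given this sequence, $X_k^n$ lies in a list of at most $e^{n(R_k+\gamma/2)+O(1)}$ words. Random binning at rate $R_k+\gamma$ lets decoder $k$ find it, and then the distortion constraint is met.

Time sharing and closure give $\mathcal S(\Pi)\subseteq\mathcal R_{\rm fb}$ and $\mathcal S(\mathcal G)\subseteq\mathcal R$. The inclusion $\mathcal R\subseteq\mathcal S(\mathcal G)$ follows from Fano's inequality, with $W$ the message of terminal $0$.

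*Step 3: from rare success to an approximate chain.* Let $q_n(\gamma)$ be the largest probability that at least one member of a family of $\lceil e^{n\gamma}\rceil$ codes with parameters $(n,r+\gamma)$ succeeds. The main converse is the implication

$$\limsup_{n\to\infty} q_n(\gamma)>0\ \text{ for every }\gamma>0\quad\Longrightarrow\quad r\in\mathcal S(\Pi). \tag{11}$$

It gives $\mathcal R_{\rm fb}\subseteq\mathcal S(\Pi)$, since a code with feedback is a family of ordinary codes indexed by the feedback.

To prove (11), we begin with a packing argument of Ornstein–Weiss type (see [15]). Fix a small $\gamma$. Let $\mathcal E_n$ be the event that some member of an optimal family succeeds. With positive probability, $\mathcal E_n$ occurs for infinitely many $n$. By ergodicity, almost every source sequence $\omega$ therefore admits a pair $(s,n)$ with

$$n\ge1/\gamma,\qquad 0\le s\le\gamma n,\qquad T^s\omega\in\mathcal E_n .$$

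Choose $L$ so that such a pair exists with $s+n\le L$ with probability at least $1-\gamma$.

Scan $[1,N]$ from the left. If at least $L$ letters remain and the shifted sequence admits such a pair, skip $s$ letters and call the next $n$ letters a tile. Otherwise skip one letter. There are at most $\gamma N$ tiles. The expected number of skipped letters is at most $2\gamma N+L$, which is at most $3\gamma N$ for large $N$.

Let $A$ record the positions of the tiles, the index of a successful code in each tile, and all skipped source letters. Then $H(A)\le\kappa N$, where

$$\kappa=h_2(4\gamma)+4\gamma\ln 2+2\gamma+3\gamma\ln(|\mathcal U||\mathcal V|).$$

Let $W$ consist of $A$ and the messages of terminal $0$ in all tiles. Then

$$H(W|V^N)\le\kappa N,\qquad H(W)\le N(R_0+2\gamma+\kappa),$$

$$H(X_k^N|W)\le N(R_k+2\gamma),\qquad \mathsf D_N(W,X_k)\le D_k+\gamma+3\gamma D_{\max}.$$

Letting $\gamma\to0$, we obtain lengths $N\to\infty$ and functions $W_N$ of the source that satisfy (10) for $r+o(1)$, and for which $H(W_N|V^N)=o(N)$.

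*Step 4: making the chain exact.* Let $U'=(X'_1,\dots,X'_K)$ be a copy of $U$ over $\Pi$. By Lemma 2, each $X_k$ is regular with respect to $\Pi$. Condition (5) holds because $H(W_N|\Pi)=o(N)$.

Fix $a\in(0,1)$, and take $P$ as in Proposition 1. That proposition and Lemma 3 give

$$\begin{aligned}
H(W_N,V_P|P)&\le N\big(R_0+a\ln|\mathcal V|+o(1)\big),\\
H(X_k'^N|W_N,V_P,P)&\le N\big(R_k+o(1)\big),\\
\mathsf D_N\big((W_N,P,V_P),X'_k\big)&\le D_k+o(1).
\end{aligned}$$

Now $W_N$ is conditionally independent of $U'$ given $\Pi$, and $(\Pi,U')$ has the same law as $(\Pi,U)$. So the same three bounds hold for the original source if $W_N$ is replaced by a variable drawn afresh from its conditional distribution given $\Pi$.

Write this variable as $f(\omega,\xi)$, where $\xi$ is an independent uniform seed and each $f(\cdot,\xi)$ is $\Pi$-measurable. Conditioning on $\xi$ increases none of the three left sides. For fixed $(\xi,P)$, the description $(f(\cdot,\xi),V_P)$ is $\Pi$-measurable, so it defines a point of $\mathcal S(\Pi)$. The average of these points lies in $\mathcal S(\Pi)$ by convexity and closedness. Letting $N\to\infty$ and then $a\to0$ proves (11), and with it (a).

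*Step 5: the exponential bound.* If $r\notin\mathcal S(\Pi)$, then $q_n(\gamma)\to0$ for some $\gamma>0$ by (11). Choose $\lceil e^{n\gamma}\rceil$ codes greedily, each maximizing its probability of success outside the success sets of the earlier ones. Let $G_n$ be the set on which all of them fail. Then $\Pr(G_n)\ge1-q_n(\gamma)$. The successive gains are nonincreasing and sum to at most $1$, so no code succeeds on a subset of $G_n$ of probability greater than $e^{-n\gamma}$.

Conversely, let $r\in\mathcal S(\Pi)$, $\gamma>0$ and $\Pr(G_n)\to1$. Take codes with feedback of rate $\gamma/(2K)$ whose success probability tends to $1$. Fixing the best value of the feedback gives a code that succeeds within $G_n$ with probability at least $(1-o(1))e^{-n\gamma/2}$. This proves (b). ∎

**Corollary 1.** *For every finite-alphabet stationary ergodic source, $\mathcal R\subseteq\mathcal R_+\subseteq\mathcal R_{\rm fb}$. Moreover:*

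*(a) If (1) holds, the three regions coincide.*

*(b) If the mutual information $I_\infty$ between the past and the future of $(U,V)$ is finite, then $\mathcal R_+=\mathcal S(\Pi)$.*

*Proof.* The inclusions and (a) follow from Theorem 1.

For (b), let $r\in\mathcal S(\Pi)$. Use the code of Step 2, with time sharing if necessary, and give terminal $0$ the true descriptions $Z$. Its success probability $p_n$ tends to $1$. Now let terminal $0$ instead draw $Z$ from its conditional distribution given $V^n$, and let $p_n'$ be the new success probability.

The divergence between the two laws is $I(Z;U^n|V^n)$. Since $Z$ is $\Pi$-measurable, it is determined by $V^n$ and the letters outside $[1,n]$. So the divergence is at most the mutual information between the letters inside and outside $[1,n]$, which is at most $2I_\infty$. Data processing gives

$$p_n\ln(1/p'_n)\le2I_\infty+h_2(p_n).$$

Hence $\liminf p_n'\ge e^{-2I_\infty}$. Fixing the randomness of terminal $0$ finishes the proof. ∎

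**Remark 3.** Let $V$ be any ergodic source, and let $U_t$ be a function of $(V_t,\theta_t)$. Suppose that the stationary finite-state-space process $\theta$ is independent of $V$ and has trivial tail; it need not be Markov. Then the information in (1) is at most $I(\theta^m;\theta_{\le-g})$, which tends to $0$, so the strong converse holds. This includes the non-Bernoulli process of [16], for which the almost blowing-up property fails.

Finally, we show that (1) is the exact condition for feedback to be useless. Let $K=1$. An *enlargement* of the source is a pair of the form

$$\tilde V_t=(V_{[t-j,t+j]},B_t),\qquad \tilde U_t=U_{[t-j,t+j]},$$

where $j\ge0$ and the $B_t$ are independent fair bits, independent of $(U,V)$. It is again stationary and ergodic.

**Theorem 2.** *Let $(U,V)$ be a finite-alphabet stationary ergodic source. Condition (1) holds if and only if $\mathcal R_{\rm fb}=\mathcal R$ for every enlargement and every distortion measure.*

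*Proof.* Since $B$ is independent of the source, the two σ-fields of an enlargement are $\tilde{\mathcal G}=\mathcal G\vee\sigma(B)$ and $\tilde\Pi=\Pi\vee\sigma(B)$. So (1) is sufficient, by Theorem 1.

Suppose that (1) fails. Take $A\in\Pi$ that is not in $\mathcal G$, and put $p=\Pr(A|\mathcal G)$. Since $p$ is not almost surely $0$ or $1$, there is $a>0$ with $b:=\Pr\{p\ge a\}>\Pr(A)$. Choose $\eta\in(0,a/4)$ such that

$$b\ln2-h_2(2\eta/a)>\Pr(A)\ln2 . \tag{12}$$

Choose an event $A'$, determined by the letters in some window $[-j,j]$, with $\Pr(A\triangle A')\le\eta$. On the enlargement with this $j$, let the distortion at time $t$ be $(1_{A'}\circ T^t)\,1\{Y_t\ne B_t\}$. Put

$$r=\big(\Pr(A)\ln2,\ \ln|\tilde{\mathcal U}|,\ \eta\big).$$

Fix $\varepsilon>0$ and draw $\lceil 2^{n(\Pr(A)+\varepsilon)}\rceil$ independent uniform binary words. By the ergodic theorem, with probability tending to $1$ one of them agrees with $B^n$ at all times $t$ with $T^t\omega\in A$. For a fixed good list, the index of the first such word is $\tilde\Pi$-measurable and gives distortion at most $\eta+o(1)$. Hence $r\in\mathcal S(\tilde\Pi)$.

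Now let $W$ be $\tilde{\mathcal G}$-measurable, and let a decoder attain distortion $D$ with it. Put $p_t=p\circ T^t$ and $e_t=\min_y\Pr\{B_t\ne y\,|\,\mathcal G,W\}$. Given $\mathcal G$, the process $U$ is independent of $(W,B)$. Therefore

$$D+\eta\ge\frac1n\sum_t\mathbb E[p_te_t]\ge\frac an\sum_t\mathbb E\big[e_t1\{p_t\ge a\}\big].$$

Let $\bar h(u)=h_2(\min\{u,\frac12\})$, which is concave and nondecreasing. By the independence of the bits and Jensen's inequality,

$$\frac{H(W)}n\ge\frac1n\sum_tI(W;B_t|\mathcal G)=\frac1n\sum_t\mathbb E[\ln2-h_2(e_t)]\ge b\ln2-\bar h\Big(\frac{D+\eta}a\Big).$$

This constraint on $(R_0,D)$ is closed and convex, so it holds throughout $\mathcal S(\tilde{\mathcal G})$. By (12), $r$ violates it. Theorem 1 now gives $r\in\mathcal R_{\rm fb}\setminus\mathcal R$. ∎

**Remark 4.** If $I_\infty<\infty$, the same is true of every enlargement. Corollary 1(b) then shows that (1) is also necessary for the strong converse to hold on all enlargements. Ergodicity alone is therefore not enough: (1) fails when the $U_t$ are independent fair bits and $V_t=U_t\oplus U_{t-1}$.

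When $I_\infty=\infty$ and (1) fails, we locate $\mathcal R_+$ only between $\mathcal S(\mathcal G)$ and $\mathcal S(\Pi)$. We make no claim about systems with two lossy encoders.
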